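# MARGINAL INTEGRATION OF HAZARD FUNCTIONS: ROUGH MARKER PATHS RAISE THE CRITICAL DIMENSION UNDER BOUNDED EXPOSURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the one-dimensional marginal integrals of a hazard that depends on time and on $d$ time-varying markers and has $r$ continuous derivatives. Hazard and exposure are bounded away from zero and infinity. Linton, Nielsen and van de Geer proved a central limit theorem at rate $n^{-r/(2r+1)}$ when the exposure also has $r$ derivatives and $d<2(r-1)/3$. With a recursive pilot estimator we obtain such a theorem whenever $d<2(r+\beta)+\kappa$, with their variance if the exposure is continuous. Here $\beta\ge0$ is the smoothness of the exposure and of the weighting density, and $\kappa\ge1$ measures how quickly the markers leave small sets.

For $\beta=0$, with gaps in observation allowed, the condition is exact for a class of marker laws. For fractional Brownian markers of Hurst index $H$, a uniform central limit theorem at this rate is possible if and only if $d<2r+1/H$; otherwise the minimax exponent is $r/(d+1-1/H)$. No restriction on $d$ is needed if the exposure is continuous and the hazard has continuous mixed derivatives of first order in each variable, as additive and multiplicative hazards do.

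*Key words and phrases.* Additive model, counting process, curse of dimensionality, occupation time, proportional hazards, stochastic approximation.

## 1. Introduction

Let individual $i$ carry a marker process $Z_i(t)\in\mathbb R^d$, and let its hazard at time $t$, given the history of the markers, be

$$\alpha\big(t,Z_i(t)\big)$$

for an unknown function $\alpha$ with $r$ derivatives. Nonparametric estimators of $\alpha$ were analysed by McKeague and Utikal (1990), Nielsen and Linton (1995) and Comte, Gaïffas and Guilloux (2011). As in regression [Stone (1980)], their accuracy deteriorates quickly with $d$. One remedy is marginal integration [Newey (1994), Linton and Nielsen (1995)], which averages a full-dimensional pilot estimator over all arguments but one. The averages are the components of $\alpha$ if it is additive or multiplicative, and they remain meaningful if it is neither.

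Theorem 1 of Linton, Nielsen and van de Geer (2003), henceforth LNV, gives a normal limit for marginal integrals of a hazard at the one-dimensional rate $n^{-r/(2r+1)}$, without assuming separability. It requires an exposure with $r$ derivatives and $(2r+1)/3>d+1$. For $r=2$ this excludes even a single marker.

Later work on hazards has avoided the restriction through smooth backfitting; see Hiabu, Mammen, Martínez-Miranda and Nielsen (2021) and Bischofberger, Hiabu, Mammen and Nielsen (2025). These methods fit a chosen separable structure, and so do not estimate the marginal integrals of a general hazard. In regression, Hengartner and Sperlich (2005) traded smoothness of the regression function for smoothness of the design. The higher-order estimators of Bonvini and Kennedy (2022) and Zhang, Liu and Zhang (2026) reach the one-dimensional rate, under further conditions, when the two smoothness indices add up to at least half the number of integrated coordinates. In our notation that is $d\le2(r+\beta)$.

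In regression each individual supplies one design point. In a hazard model it supplies a curve, and rough curves fill space better than smooth ones. We measure this by an index $\kappa$, which can always be taken to be 1 and which equals $1/H$ for fractional Brownian markers with $Hd>1$. Theorem 1 establishes the central limit theorem under

$$d<2(r+\beta)+\kappa. \tag{1}$$

Under the smoothness assumed by LNV, and with a smooth weighting density, this allows $d\le4r$ for arbitrary markers. With no smoothness of the exposure it allows $d\le2r$, and any given $d$ if the markers are rough enough. Theorem 2 removes the restriction on $d$ for continuous exposures and a class of hazards containing both separable models.

Theorem 3 shows that the gain $\kappa$ is exact when $\beta=0$ and gaps in observation are allowed. For marker laws that satisfy a matching bound on hitting probabilities, no estimator has a uniform normal limit at the one-dimensional rate once (1) fails, and we find the minimax exponent in that range. We do not claim that (1) is necessary when $\beta>0$.

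Irregular paths are known to help density estimation in continuous time [Castellana and Leadbetter (1986), Dalalyan and Reiß (2007)]. To use this effect here, one must pool exposure over time. But the pooled exposure depends on the failures that it is used to weight, which is the predictability problem met by LNV. We avoid it by replacing their occurrence-to-exposure ratio with an averaged stochastic approximation. The weight given to each individual then depends only on other individuals, and the weights still reproduce the target functional almost exactly on a large linear space.

## 2. The marker-dependent hazard model

**2.1. The counting process formulation.** Time runs over $[0,1]$. For individual $i$, the process $N_i$ counts observed failures and $Y_i(t)\in\{0,1\}$ indicates being at risk and under observation. Put $X_i(t)=(t,Z_i(t))$, with coordinates labelled $0,\dots,d$, where $d\ge1$. The $n$ individuals are independent and identically distributed. Each has a filtration in which $Y_i$ and $Z_i$ are predictable and

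$$M_i(t)=N_i(t)-\int_0^t\alpha(X_i(s))Y_i(s)\,ds$$

is a local martingale. This covers right censoring, delayed entry, recurrent events and gaps in observation.

We rescale the estimation region to $I=[0,1]^{d+1}$. The markers may leave it, and we impose no conditions outside it. The exposure $e$ is the density on $I$ defined by

$$E\int_0^1 f(X_1(t))Y_1(t)\,dt=\int_I f(x)e(x)\,dx$$

for bounded $f$ vanishing outside $I$.

**2.2. Separable models and estimands.** Fix probability densities $q_0,\dots,q_d$ on $[0,1]$. Write $q$ for their product and $q_{-j}$ for the product without $q_j$. The estimands are

$$\theta_j(x_j)=\int\alpha(x)q_{-j}(x_{-j})\,dx_{-j},\qquad c=\int\alpha(x)q(x)\,dx,$$

and the reconstructions

$$\alpha_A(x)=\sum_{j=0}^d\theta_j(x_j)-dc,\qquad \alpha_M(x)=c^{-d}\prod_{j=0}^d\theta_j(x_j). \tag{2}$$

LNV write $\alpha_{Q_{-j}}$ for $\theta_j$. They also permit an estimated weighting measure, whereas ours is fixed. If $\alpha$ is a sum of univariate functions then $\alpha_A=\alpha$, and if it is a product then $\alpha_M=\alpha$. Neither structure is assumed.

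**2.3. The sojourn index.** A box is a product of intervals, and $|A|$ denotes its volume. Let

$$T(A)=\int_0^1\mathbb 1\{X_1(t)\in A\}Y_1(t)\,dt$$

be the time at risk spent in $A$. We call $\kappa$ a sojourn index, with constant $L$, if for all $h>0$

$$E\,T(A)^2\le Lh^\kappa|A|\quad\text{for every box }A\subseteq I\text{ with sides at most }h. \tag{3}$$

Thus a visit to a box of size $h$ lasts at most about $h^\kappa$. Since $T(A)\le h$, every model with $e\le L$ satisfies (3) with $\kappa=1$.

Our main example is

$$Z(t)=U+\big(B_1(t),\dots,B_{d_1}(t),0,\dots,0\big),\qquad 0\le d_1\le d, \tag{4}$$

where $U$ is standard normal in $\mathbb R^d$, the $B_l$ are fractional Brownian motions of index $H\in(0,1)$, and all are independent. If $Hd_1\ne1$, Lemma 1 gives (3) with

$$\kappa=\min\{1/H,\ 1+d_1(1-H)\}. \tag{5}$$

This is the Hausdorff dimension of the graph of $Z$; see Kahane (1985). The same lemma gives $\kappa=2$ for diffusions in dimension $d\ge3$ with bounded marginal densities and transition densities bounded by $C(t-s)^{-d/2}$.

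## 3. Estimation

We first define the pilot. Let $S\subseteq I$ be a box and let $\mathcal V\subset L_2(S)$ be a finite-dimensional space of bounded functions, extended by zero outside $S$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Lebesgue inner product and norm. Let $\Pi$ be the orthogonal projection on $\mathcal V$, with kernel $K(x,x')=\sum_l\phi_l(x)\phi_l(x')$, where $(\phi_l)$ is an orthonormal basis. Set

$$\ell=\lceil\log n\rceil,\qquad \lambda=\ell^3/n,\qquad n_0=\lceil n/\ell\rceil,\qquad m=n-n_0.$$

Starting from $a_0=0$, pass once through the individuals:

$$a_i(x)=a_{i-1}(x)+\lambda\int_0^1K(x,X_i(t))\{dN_i(t)-a_{i-1}(X_i(t))Y_i(t)\,dt\},\qquad \widehat\alpha=\frac1m\sum_{i>n_0}a_i. \tag{6}$$

This is stochastic gradient descent for the least squares hazard criterion of Aalen (1980) and Comte, Gaïffas and Guilloux (2011), with averaging as in Polyak and Juditsky (1992). Constant steps and tail averages were studied in regression by Bach and Moulines (2013) and Jain et al. (2018).

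Fix $y\in(0,1)^{d+1}$, a polynomial kernel $k$ on $[-1,1]$ and a bandwidth $b$. With $k_b=b^{-1}k(\cdot/b)$, put

$$S_j=\{x\in I:|x_j-y_j|\le b\},\qquad \psi_j(x)=k_b(x_j-y_j)q_{-j}(x_{-j}),\qquad \theta_{j,b}=\langle\psi_j,\alpha\rangle.$$

So $\theta_{j,b}$ is an ordinary kernel smooth of $\theta_j$ at $y_j$. We estimate $\theta_j(y_j)$ and $c$ by

$$\widehat\theta_j=\langle\psi_j,\widehat\alpha\rangle\ \text{ with }S=S_j,\qquad \widehat c=\langle q,\widehat\alpha\rangle\ \text{ with }S=I.$$

Substitution in (2) gives $\widehat\alpha_A(y)$ and $\widehat\alpha_M(y)$.

We use two choices of $\mathcal V$. For the smoothness indices $r$ and $\beta$ of Section 4, let

$$p=\deg k+r+\lceil\beta\rceil,\qquad g=b/\ell,\qquad h=1/\lceil\ell b^{-r/(r+\beta)}\rceil,\qquad J=\lceil\tfrac34\log_2(nb)\rceil.$$

*Local spaces.* Partition $S_j$ into boxes of side $g$ in direction $j$ and side $h$ in the other directions. Partition $I$ into cubes of side $h$. In both cases $\mathcal V$ consists of the piecewise polynomials of degree at most $p$.

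*Sparse spaces.* Let $\mathcal H^s$ be the span of the indicators of dyadic boxes in $[0,1]^s$ of volume at least $2^{-J}$; see Bungartz and Griebel (2004) for such spaces. For $S=I$ take $\mathcal V=\mathcal H^{d+1}$. For $S=S_j$ take the span of the products $f_1(x_j)f_2(x_{-j})$, where $f_2\in\mathcal H^d$ and $f_1$ is piecewise polynomial of degree at most $p$ on the $2\ell$ intervals of length $g$.

Neither choice requires knowledge of $\kappa$, of $L$ or of the marker law.

Any integral $\langle\psi,\widehat\alpha\rangle$ is a weighted count of failures. To see this, define $O_i\in\mathcal V$ and symmetric operators $G_i$ on $\mathcal V$ by

$$\langle u,O_i\rangle=\int u(X_i)\,dN_i,\qquad \langle u,G_iv\rangle=\int u(X_i)v(X_i)Y_i\,dt.$$

Let $\chi_i=\mathbb 1(i>n_0)$. Set $w_{n+1}=0$, read every term that contains $w_{n+1}$ as zero, and run the backward recursion

$$w_i=w_{i+1}+\lambda(\chi_i\Pi\psi-G_{i+1}w_{i+1}),\qquad i=n,\dots,0. \tag{7}$$

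By (6) and (7),

$$\lambda\chi_i\langle\psi,a_i\rangle=\langle w_i,a_i\rangle-\langle w_{i+1},a_{i+1}\rangle+\lambda\langle w_{i+1},O_{i+1}\rangle.$$

Summing this identity, and summing (7) itself, gives

$$\langle\psi,\widehat\alpha\rangle=\frac1m\sum_{i=1}^n\int w_i(X_i)\,dN_i,\qquad \frac1m\sum_{i=1}^nG_iw_i=\Pi\psi-\frac{w_0}{\lambda m}. \tag{8}$$

The function $w_i$ depends only on individuals $i+1,\dots,n$, and $w_0$ will turn out to be negligible. The $w_i$ are therefore balancing weights in the sense of Hirshberg and Wager (2021). Deshpande, Mackey, Syrgkanis and Taddy (2018) used recursively built weights to retain a martingale structure in adaptive linear models.

With $\psi=\psi_j$, we define the standard error $\widehat\sigma_j$ by

$$\widehat\sigma_j^2=\frac1{m^2}\sum_{i=1}^n\int w_i(X_i)^2\,dN_i.$$

## 4. Asymptotic properties

Let $r\ge1$ be an integer, and let $\beta\ge0$, $\kappa\ge1$ and $L\ge1$. We use the following conditions.

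(A1) The hazard is $r$ times continuously differentiable on $I$. Its partial derivatives of orders $0,\dots,r$ are bounded by $L$, and $\alpha\ge1/L$ on $I$.

(A2) The functions $e,q_0,\dots,q_d$ take values in $[1/L,L]$. If $\beta>0$, their Hölder norms of order $\beta$ are at most $L$.

(A3) The sojourn bound (3) holds.

(A4) The kernel is a polynomial on $[-1,1]$ and zero elsewhere, with $\int k=1$ and $\int u^lk(u)\,du=0$ for $1\le l<r$. Also $n^{1/(2r+1)}b\to\gamma\in(0,\infty)$.

For $\beta=0$, condition (A2) allows a discontinuous exposure. For $\kappa=1$, condition (A3) follows from (A2). Write $\mu_r=\int u^rk(u)\,du$.

**THEOREM 1.** *Suppose that (A1)–(A4) hold and that $d<2(r+\beta)+\kappa$. Use the local spaces.*

(a) *There is a constant $C$ such that, for $j=0,\dots,d$,*

$$\frac{\widehat\theta_j-\theta_{j,b}}{\widehat\sigma_j}\Rightarrow N(0,1),\qquad P\big(0<\widehat\sigma_j\le Cn^{-r/(2r+1)}\big)\to1, \tag{9}$$

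*and $\widehat c-c=o_P(n^{-r/(2r+1)})$. These statements hold uniformly over all models that satisfy (A1)–(A3) with the given constants.*

(b) *Fix a model in which $e$ is continuous on $I$. Then*

$$n^{r/(2r+1)}\{\widehat\theta_j-\theta_j(y_j)\}\Rightarrow N(m_j,v_j), \tag{10}$$

*jointly in $j$ and with independent limits, where*

$$m_j=\frac{\gamma^r\mu_r}{r!}\theta_j^{(r)}(y_j),\qquad v_j=\frac{\|k\|^2}{\gamma}\int\frac{\alpha(x)q_{-j}^2(x_{-j})}{e(x)}\bigg|_{x_j=y_j}dx_{-j}.$$

*Moreover, with $s_j=c^{-d}\prod_{l\ne j}\theta_l(y_l)$,*

$$\begin{aligned}
n^{r/(2r+1)}(\widehat\alpha_A-\alpha_A)(y)&\Rightarrow N\Big(\sum_jm_j,\ \sum_jv_j\Big),\\
n^{r/(2r+1)}(\widehat\alpha_M-\alpha_M)(y)&\Rightarrow N\Big(\sum_js_jm_j,\ \sum_js_j^2v_j\Big).
\end{aligned}\tag{11}$$

The variance $v_j$ is the one in Theorem 1 of LNV. The bias is that of a one-dimensional smoother applied to $\theta_j$, and it does not involve $e$. The accuracy of $\widehat c$ that (11) needs is a hypothesis in their theorem and a conclusion here.

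For $r=2$, arbitrary markers are covered up to $d=4$ when $\beta=0$ and up to $d=8$ when $\beta=2$. For Brownian markers these numbers become 5 and 9. For fractional Brownian markers with $H=1/10$ they become 13 and 17.

Restrictions on $d$ disappear if the hazard has a little mixed smoothness. For $F\subseteq\{0,\dots,d\}$, let $\partial_F$ denote one differentiation in each variable of $F$.

**THEOREM 2.** *Let $d$ be arbitrary. Suppose that (A1), (A2) with $\beta=0$, and (A4) hold. Suppose also that $e$ and all the derivatives $\partial_F\alpha$ are continuous on $I$. Then the estimators based on the sparse spaces satisfy (10) and (11).*

The derivative conditions hold for every finite sum of products of $r$ times continuously differentiable univariate functions. One estimator therefore covers the additive model, the multiplicative model and their mixtures, in every dimension.

## 5. The critical dimension

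We now fix the law of the marker process and treat it as known. The hazard and the observation scheme remain unknown. We assume the following.

(B1) The paths of $Z$ are continuous. On $[0,1]^d$, the density of $Z(t)$ lies between two positive constants that do not depend on $t$.

(B2) For some $\kappa\ge1$ and $L_0<\infty$, the bound (3) holds with $Y\equiv1$ and constant $L_0$, and every cube $A\subseteq I$ of side $h$ satisfies

$$P\{X(t)\in A\text{ for some }t\}\le L_0h^{d+1-\kappa}. \tag{12}$$

By the Cauchy–Schwarz inequality, (B1) and (3) imply the reverse of (12) up to a constant. So (B2) says that $\kappa$ is the exact index. By Lemma 1, the markers (4) with $Hd_1\ne1$ satisfy (B1) and (B2) with the index (5).

Fix $j$, $y$ and weighting densities that are bounded away from zero and infinity. Let $\mathcal P$ consist of all models of Section 2.1 that have the given marker law and satisfy (A1)–(A3) with $\beta=0$. Call an estimator *uniformly normal* if, together with some standard error, it satisfies (9) uniformly over $\mathcal P$.

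**THEOREM 3.** *Suppose that (B1), (B2) and (A4) hold and that $L$ is sufficiently large.*

(a) *A uniformly normal estimator exists if and only if $d<2r+\kappa$.*

(b) *If $d\ge2r+\kappa$, then, with the infimum taken over all estimators,*

$$\inf_{\widetilde\theta}\ \sup_{\mathcal P}E|\widetilde\theta-\theta_j(y_j)|=n^{-r/(d+1-\kappa)+o(1)}.$$

For time-independent markers the condition in (a) is $d\le2r$. For (4) with $d_1=d$ it is $d<2r+1/H$. This includes the case $Hd\le1$, where Lemma 1 supplies an index $\kappa>d-1$ and Theorem 1 applies. The threshold is the same for the time component as for the marker components.

In the models used for the lower bound in (a), $\theta_j$ is constant on the kernel window. Centring at $\theta_j(y_j)$, with or without the bias $m_j$, therefore does not help. These models have at most one failure per individual, but they have gaps in observation and discontinuous exposure. The theorem makes no claim about narrower classes of observation schemes.

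The proof hides a change in the hazard behind unknown observation probabilities. This device comes from Robins and Ritov (1997) and Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). We combine it with moment matching as in Lepski, Nemirovski and Spokoiny (1999). Aronow and Lopatto (2026) and Hou and Li (2026) give related lower bounds for regression under rough designs. Here each individual crosses many cells, and what matters is how often two paths meet the same cell.

## APPENDIX

Constants $C$ may change from line to line. In Lemmas 2–4 and the proof of Theorem 1(a), these constants and the meaning of "large $n$" are uniform over the models considered.

**Preliminary results.** We first verify the examples, and then analyse the recursion for a general space $\mathcal V$.

**LEMMA 1.** *Let $0<H<1$ and $0\le d_1\le d$, and define $\kappa$ by (5).*

(i) *Suppose that the densities of $Z(s)$ are uniformly bounded and that, for $s<t$ and $h>0$,*

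$$P\{|Z(t)-Z(s)|_\infty\le h\mid Z(s)\}\le C\{h/(t-s)^H\}^{d_1}.$$

*If $Hd_1\ne1$, then (3) holds for every $Y$, with some constant. If $Hd_1=1$, it holds with every smaller index.*

(ii) *The process (4) satisfies the hypotheses of (i) and (B1). If $Hd_1\ne1$, it also satisfies (12).*

PROOF. (i) Write $T(A)^2$ as a double integral over times and condition on the marker at the earlier time. This gives

$$E\,T(A)^2\le C|A|\int_0^h\min\{1,(h/u^H)^{d_1}\}\,du.$$

If $Hd_1<1$, the integral is at most $Ch^{1+d_1(1-H)}$. Otherwise split it at $u=h^{1/H}$. This bounds it by $Ch^{1/H}$, with an extra logarithmic factor when $Hd_1=1$.

(ii) The marginal laws are centred normal with variances in $[1,2]$, which gives the density bounds. For $l\le d_1$, the squared correlation between $B_l(t)-B_l(s)$ and $U_l+B_l(s)$ is at most $1/2$. Given $Z(s)$, these $d_1$ increments are therefore independent normals with variances at least $(t-s)^{2H}/2$. This gives the conditional bound in (i).

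Next let $A'\subset\mathbb R^d$ be a cube of side $h$, and consider a time interval of length $\tau$. The oscillation of $B_l$ over that interval has mean $C\tau^H$. Condition on the $B_l$ and use the bounded density of $U$. The probability that $Z$ meets $A'$ during the interval is then at most

$$Ch^{d-d_1}(h+\tau^H)^{d_1}.$$

If $Hd_1<1$, take $\tau=h$. If $Hd_1>1$, cover the time side of $A$ by $\lceil h^{1-1/H}\rceil$ intervals of length $h^{1/H}$. Both cases give (12). $\square$

In the next two lemmas we assume that $1/L\le e\le L$, that $0\le\alpha\le L$, and that $\mathcal V$ satisfies

$$E\|G_1u\|^2\le D\|u\|^2\quad(u\in\mathcal V),\qquad \lambda D\to0, \tag{13}$$

for a sequence $D=D_n$. Put $\zeta=\lambda D+(n\lambda)^{-1}$, so that $\zeta\to0$.

The operator $G=EG_1$ satisfies $\langle u,Gv\rangle=\int uve$, so its eigenvalues lie in $[1/L,L]$. Let $P_e$ be the orthogonal projection on $\mathcal V$ in $L_2(S,e\,dx)$. For $\psi\in L_2(S)$ put $w=P_e(\psi/e)$. Then $Gw=\Pi\psi$ and $\|w\|\le L\|\psi\|$.

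**LEMMA 2.** *For large $n$,*

$$\frac1n\sum_{i=1}^nE\|w_i-\chi_iw\|^2\le C\zeta\|\psi\|^2,\qquad E\|w_0\|^2\le Cn^{-2}\|\psi\|^2.$$

PROOF. By (7),

$$w_i-\chi_iw=(\mathrm{Id}-\lambda G)(w_{i+1}-\chi_iw)-\lambda(G_{i+1}-G)w_{i+1}.$$

Given $w_{i+1}$, the last term has mean zero and second moment at most $\lambda^2D\|w_{i+1}\|^2$. For large $n$ we have $\lambda L\le1$ and $(1-\lambda/L)^2+2\lambda^2D\le1-\lambda/L$. Hence

$$E\|w_i-\chi_iw\|^2\le(1-\lambda/L)E\|w_{i+1}-\chi_iw\|^2+2\lambda^2D\chi_i\|w\|^2.$$

Iterating from $w_{n+1}=0$ gives

$$E\|w_i-w\|^2\le\big[\exp\{-\lambda(n+1-i)/L\}+2L\lambda D\big]\|w\|^2,\qquad i>n_0.$$

In particular $E\|w_{n_0+1}\|^2\le C\|w\|^2$. Continuing with $\chi_i=0$ gives

$$E\|w_i\|^2\le C\exp\{-\lambda(n_0+1-i)/L\}\|w\|^2,\qquad i\le n_0.$$

Summing over $i$ proves the first claim. The second follows from $\lambda n_0\ge\ell^2$. $\square$

**LEMMA 3.** *Let $v\in\mathcal V$, put $\rho=\alpha-v$ on $S$, and suppose that $|\rho|\le\delta\le1$ there. Then, for large $n$,*

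$$\langle\psi,\widehat\alpha-\alpha\rangle=\frac1m\sum_{i>n_0}\int w(X_i)\,dM_i+B+R,\qquad ER^2\le C(\zeta+\delta^2)\frac{\|\psi\|^2}{n}, \tag{14}$$

*where $E|B|\le C\delta|S|^{1/2}\|\psi\|$. If $v=P_e\alpha$, then $B=\int_S(ue-\psi)\rho\,dx$ for every $u\in\mathcal V$.*

PROOF. In the first identity of (8), substitute $dN_i=dM_i+(v+\rho)(X_i)Y_i\,dt$. Apply the second identity to the terms containing $v$. With $\bar w=m^{-1}\sum_{i=1}^nw_i$, this gives the decomposition in (14) with

$$B=\int_S(\bar we-\psi)\rho\,dx$$

and

$$R=\frac1m\sum_{i=1}^n\int(w_i-\chi_iw)(X_i)\,dM_i+\frac1m\sum_{i=1}^n\Big\{\int(w_i\rho)(X_i)Y_i\,dt-\int_Sw_i\rho e\,dx\Big\}-\frac{\langle w_0,v\rangle}{\lambda m}.$$

In each sum, the $i$th term depends only on individuals $i,\dots,n$ and has mean zero given individuals $i+1,\dots,n$. The terms of each sum are therefore orthogonal.

In the first sum their second moments are at most $L^2E\|w_i-\chi_iw\|^2$, by the martingale isometry. In the second they are at most $L\delta^2E\|w_i\|^2$, by the Cauchy–Schwarz inequality in $t$. Also $\|v\|\le L+1$ and $\lambda m\ge1$. Lemma 2 now gives the bound on $ER^2$.

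Lemma 2 also gives $E\|\bar w\|\le C\|\psi\|$, and hence the bound on $E|B|$. If $v=P_e\alpha$, then $\int u\rho e=0$ for all $u\in\mathcal V$, so $\bar w$ may be replaced in $B$ by any such $u$. $\square$

The next lemma is the only place where the upper bounds use the sojourn index.

**LEMMA 4.** *Assume (A1)–(A3). Let $\mathcal V$ consist of the piecewise polynomials of degree at most $p$ on a partition of $S$ into congruent boxes $A$ with sides at most $2h$. Then the inequality in (13) holds with $D=Ch^\kappa/|A|$. Moreover, on $S$,*

$$\|P_ef\|_\infty\le C\|f\|_\infty,\qquad \|\alpha-P_e\alpha\|_\infty\le Ch^r.$$

PROOF. By rescaling to the unit cube, every polynomial $u$ of degree at most $p$ satisfies

$$\sup_Au^2\le C|A|^{-1}\int_Au^2. \tag{15}$$

Take an orthonormal basis $(\phi_{A,l})$ with a fixed number of elements supported in each box. By (15) and (3),

$$E\|G_1u\|^2=\sum_{A,l}E\Big(\int(\phi_{A,l}u)(X_1)Y_1\,dt\Big)^2\le C\sum_A\frac{E\,T(A)^2}{|A|^2}\int_Au^2\le\frac{Ch^\kappa}{|A|}\|u\|^2.$$

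The projection $P_e$ acts box by box and is a contraction in $L_2(A,e\,dx)$. With (15), this gives the supremum bound. Apply that bound to the difference between $\alpha$ and its piecewise Taylor polynomial of degree $r-1$ to obtain the last claim. $\square$

**PROOF OF THEOREM 1.** Note that $b^r\asymp(nb)^{-1/2}\asymp n^{-r/(2r+1)}$, and that $g\le2h$ for large $n$.

*Proof of (a).* For $S=S_j$, Lemma 4 gives $D=Ch^{\kappa-d}/g$. Therefore

$$\lambda D\le C\ell^{d+4}\,b^{\,2r-r(d-\kappa)_+/(r+\beta)}.$$

The exponent of $b$ is positive by (1), so (13) holds.

Apply Lemma 3 with $\psi=\psi_j$, $v=P_e\alpha$ and $\delta=Ch^r$. Since $\|\psi_j\|^2\le C/b$, we have $ER^2=o(b^{2r})$. To bound $B$, let $u$ be $k_b(x_j-y_j)$ times a piecewise Taylor polynomial of $q_{-j}/e$ of degree $\lceil\beta\rceil-1$, or let $u=0$ if $\beta=0$. Then $u\in\mathcal V$ and $|ue-\psi_j|\le Ch^\beta/b$. As $|S_j|=2b$,

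$$|B|\le Ch^{r+\beta}\le Cb^r/\ell. \tag{16}$$

The leading term of (14) is an average of i.i.d. centred variables. Its variance is $\sigma^2=m^{-1}\int w^2\alpha e$. Lemma 4 gives $\|w\|_\infty\le C/b$. The indicator of $S_j$ lies in $\mathcal V$, so $\int we=\int\psi_j=1$, and hence $\int w^2e\ge1/(2Lb)$. Thus $\sigma^2\asymp1/(nb)$.

By Burkholder's inequality and the decomposition $dN_1=dM_1+\alpha(X_1)Y_1\,dt$,

$$E\Big(\int w(X_1)\,dM_1\Big)^4\le CE\Big(\int w(X_1)^2\,dN_1\Big)^2\le C\int w^4\le Cb^{-3}. \tag{17}$$

The Lyapunov ratio is therefore $O(1/(nb))$. It follows that $(\widehat\theta_j-\theta_{j,b})/\sigma\Rightarrow N(0,1)$ along every sequence of models, and so uniformly.

Now replace $w_i$ by $\chi_iw$ in $\widehat\sigma_j^2$. By Lemma 2 and the Cauchy–Schwarz inequality, the mean absolute change is at most $C\zeta^{1/2}/(nb)$. The resulting statistic has mean $\sigma^2$ and, by (17), variance $O((nb)^{-3})$. Hence $\widehat\sigma_j/\sigma\to1$ in probability, uniformly. This proves (9).

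For $\widehat c$, Lemma 4 gives $D=Ch^{\kappa-d-1}\le Ch^{\kappa-d}/g$, so (13) holds again. Apply Lemma 3 with $\psi=q$, and approximate $q/e$ as in (16). This gives

$$E|\widehat c-c|\le C(n^{-1/2}+h^{r+\beta})=o(b^r).$$

*Proof of (b).* Let $f(x_{-j})$ be the value of $q_{-j}/e$ at $x_j=y_j$, and let $f_n$ be its average over the grid cubes of side $h$. Then $f_n\to f$ in $L_2$, and $u=k_b(x_j-y_j)f_n(x_{-j})$ belongs to $\mathcal V$. By uniform continuity of $e$, we have $\|u-\psi_j/e\|^2=o(1/b)$. Since $w$ is the best approximation to $\psi_j/e$ in $L_2(e\,dx)$,

$$\|w-\psi_j/e\|^2=o(1/b). \tag{18}$$

Combining (14), (16) and (18),

$$\widehat\theta_j-\theta_{j,b}=\frac1m\sum_{i>n_0}\int\frac{\psi_j}{e}(X_i)\,dM_i+o_P(b^r). \tag{19}$$

The leading terms for $j$ and $l$ have covariance $m^{-1}\int\psi_j\psi_l\,\alpha/e$. For $j\ne l$ this is $O(1/n)$. For $j=l$, its product with $n^{2r/(2r+1)}$ tends to $v_j$ by dominated convergence. The bound (17) also holds with $\psi_j/e$ in place of $w$, so the multivariate Lyapunov theorem applies.

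Taylor's formula and (A4) give

$$\theta_{j,b}-\theta_j(y_j)=b^r\mu_r\theta_j^{(r)}(y_j)/r!+o(b^r).$$

This proves (10). The delta method and $\widehat c-c=o_P(b^r)$ give (11). $\square$

**PROOF OF THEOREM 2.** It suffices to prove (19) and $\widehat c-c=o_P(b^r)$. For any space $\mathcal V$,

$$\|G_1u\|\le\int K(X_1,X_1)^{1/2}|u(X_1)|Y_1\,dt.$$

So the inequality in (13) holds with $D=L\sup_xK(x,x)$.

Let $E_l$ average a univariate function over dyadic intervals of length $2^{-l}$. Put $\Delta_0=E_0$ and $\Delta_l=E_l-E_{l-1}$ for $l\ge1$. The space $\mathcal H^s$ is the orthogonal sum of the ranges of

$$\Delta_{\mathbf l}=\Delta_{l_1}\otimes\dots\otimes\Delta_{l_s},\qquad |\mathbf l|=l_1+\dots+l_s\le J.$$

The squares of the Haar functions spanning one such range sum to at most $2^{|\mathbf l|}$. Together with (15) in direction $j$, this shows that both sparse spaces satisfy

$$\lambda D\le C\lambda g^{-1}J^{d+1}2^J\le C\ell^{d+5}(nb)^{-1/4}\to0.$$

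For $l\ge1$, each value of $\Delta_lf$ is, up to sign, half an average of differences of $f$ with step $2^{-l}$. Hence a function $f$ whose derivatives $\partial_Ff$ are all continuous satisfies

$$\|\Delta_{\mathbf l}f\|_\infty\le2^{-|\mathbf l|}\max_F\|\partial_Ff\|_\infty.$$

Summing over $|\mathbf l|>J$ shows that $f$ lies within $CJ^s2^{-J}=o(b^r)$ of $\mathcal H^s$ in the supremum norm.

For $S=I$, apply this to $\alpha$. For $S=S_j$, first interpolate $\alpha$ in $x_j$ at $r$ equally spaced nodes of each interval of length $g$. The error is $O(g^r)=o(b^r)$. Then approximate the section of $\alpha$ at each node from $\mathcal H^d$. The Lagrange polynomials are uniformly bounded, so in both cases some $v\in\mathcal V$ has $\delta=o(b^r)$.

In both cases $|S|^{1/2}\|\psi\|\le C$, so Lemma 3 gives $B+R=o_P(b^r)$. For $\widehat c$ the leading term is $O_P(n^{-1/2})$. For $\widehat\theta_j$, the space $\mathcal H^d$ contains all step functions on dyadic cubes of side $2^{-\lfloor J/d\rfloor}$. Thus (18) holds as before, and (19) follows. $\square$

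**PROOF OF THEOREM 3.** *Upper bounds.* Existence in (a) is Theorem 1(a). For (b), use the local space with

$$b=g=h=1/\lceil(n/\ell^4)^{1/(d+1-\kappa)}\rceil.$$

Lemma 4 gives $\lambda D\le C/\ell$. Lemma 3 and Taylor's formula then give

$$E|\widehat\theta_j-\theta_j(y_j)|\le C\{(nh)^{-1/2}+h^r\}\le Ch^r,$$

because $nh^{2r+1}\ge nh^{d+1-\kappa}\ge1$ for large $n$.

*Two mixtures.* From now on $h\le g$ denote new sequences tending to zero, with $1/h$ an integer. Fix an integer $\nu\ge1$ and distinct points $\pi_0,\dots,\pi_\nu\in[1/4,3/4]$. Since the Vandermonde matrix is invertible, there are numbers $z_0,\dots,z_\nu$ with

$$\sum_az_a=1,\qquad \sum_az_a\pi_a^l=0\quad(1\le l\le\nu).$$

Let $(\sigma,\pi)$ equal $(\operatorname{sign}z_a,\pi_a)$ with probability proportional to $|z_a|$. Then

$$\sigma\in\{-1,1\},\qquad E\sigma>0,\qquad E(\sigma\pi^l)=0\quad(1\le l\le\nu). \tag{20}$$

Partition $\{x\in I:|x_j-y_j|\le2g\}$ into $h^{-d}$ boxes $A$, of side $4g$ in direction $j$ and side $h$ in the other directions. Give the boxes independent copies $(\sigma_A,\pi_A)$ of $(\sigma,\pi)$.

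Choose smooth functions $\varphi_0,\varphi_1$ with values in $[0,1]$. The first is supported in $(-2,2)$ and equals 1 on $[-1,1]$. The second is supported in $(0,1)^d$ and is not identically zero. With $x^A$ the lower corner of $A$, set

$$\alpha^\pm(x)=1\pm\varepsilon\sum_A\sigma_A\,\varphi_0\Big(\frac{x_j-y_j}{g}\Big)\varphi_1\Big(\frac{x_{-j}-x^A_{-j}}{h}\Big),\qquad \varepsilon=c_0h^r.$$

For a small fixed $c_0$, these hazards lie in $[1/2,3/2]$ and satisfy (A1).

Given the $(\sigma_A,\pi_A)$, draw independent Bernoulli$(\pi_A)$ coins $\xi_{iA}$, independently of the markers, and include them in the filtration at time zero. Put $C_i(t)=\xi_{iA}$ when $X_i(t)\in A$, and $C_i(t)=1$ outside the boxes. Given markers and coins, let the $\widetilde N_i$ be independent Poisson processes with intensities $\alpha^\pm(X_i)C_i$. Finally set

$$N_i=\min(\widetilde N_i,1),\qquad Y_i(t)=C_i(t)\mathbb 1\{N_i(t-)=0\}.$$

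The exposure lies between $\exp(-3/2)/4$ times the density of $Z(t)$ and that density itself. Also (3) is inherited from the case $Y\equiv1$. For large $L$, every value of the $(\sigma_A,\pi_A)$ therefore gives a member of $\mathcal P$. Let $P^+$ and $P^-$ be the two mixtures over these values.

For $|x_j-y_j|\le g$ we have $\theta_j(x_j)=1\pm\varepsilon\sum_A\sigma_A\omega_A$, with nonrandom $\omega_A\asymp h^d$. The sum has mean bounded below by a positive constant and variance $O(h^d)$. So there is $c_1>0$, depending on $\nu$ but not on $g$ or $h$, such that

$$P^\pm\big[\pm\{\theta_j(y_j)-1\}\ge c_1\varepsilon\big]\to1. \tag{21}$$

*Their divergence.* Say that $i$ visits $A$ if $X_i(t)\in A$ for some $t$. Enlarge the data to consist of all marker paths, the coins $\xi_{iA}$ for which $i$ visits $A$, and the processes $\widetilde N_i$. This can only increase the Kullback–Leibler divergence.

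The paths and revealed coins have the same law under $P^+$ and $P^-$. Given them, the events in different boxes are independent, and the events outside the boxes have the same law under both mixtures. Consider a box with $V$ visitors, of whom $V_1$ have coin 1.

- If $V_1=0$, the box contains no events and contributes nothing.
- If $1\le V_1\le V\le\nu$, then $E\{\sigma\pi^{V_1}(1-\pi)^{V-V_1}\}=0$ by (20). The conditional law of $\sigma_A$ is then symmetric, so the box again contributes nothing.
- If $V>\nu$, use joint convexity of the divergence to condition on $\sigma_A$. Poisson processes with intensities $f_1$ and $f_2$ have divergence at most $\int(f_1-f_2)^2/f_2$. The box thus contributes at most $8\varepsilon^2\sum_iT_i^0(A)$, where $T_i^0(A)=\int\mathbb 1\{X_i(t)\in A\}\,dt$.

Each box is covered by at most $5g/h$ cubes of side $h$. By (12), one individual visits it with probability at most $Cgh^{d-\kappa}$. The event that at least $\nu$ individuals other than $i$ visit it is independent of $T_i^0(A)$ and has probability at most $(Cngh^{d-\kappa})^\nu$. Since $\sum_AE\,T_i^0(A)\le Cg$, we obtain

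$$\mathrm{KL}(P^+,P^-)\le Cngh^{2r}\,(Cngh^{d-\kappa})^\nu. \tag{22}$$

*The lower bound in (b).* Fix $\eta>0$. Take $g=h\sim n^{-(1+\eta)/(d+1-\kappa)}$ and $\nu>1/\eta$. Then (22) tends to zero. By Pinsker's inequality, any estimator satisfies

$$P^+(\widetilde\theta\le1)+P^-(\widetilde\theta>1)\ge1-o(1).$$

By (21), its maximal risk is at least $c_1\varepsilon\{1/2-o(1)\}$. Since $\varepsilon=c_0h^r$ and $\eta$ is arbitrary, this proves (b).

*Nonexistence in (a).* Let $d\ge2r+\kappa$, and let $b$ be the bandwidth in (A4). Take $\nu=1$, $g=b$ and $h\sim\tau b$, where $0<\tau<1$ is fixed. Then $\theta_{j,b}=\theta_j(y_j)$. Since $h^{d-\kappa}\le h^{2r}$, (22) and Pinsker's inequality bound the total variation distance between $P^+$ and $P^-$ by $C\tau^{2r}$ for large $n$, with $C$ independent of $\tau$.

Suppose that $\widetilde\theta$ were uniformly normal. We have $\varepsilon/b^r\to c_0\tau^r$. So (9) and (21) would give a constant $c_2>0$, independent of $\tau$, with

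$$\liminf_n\{P^+(\widetilde\theta>1)-P^-(\widetilde\theta>1)\}\ge2\Phi(c_2\tau^r)-1,$$

where $\Phi$ is the standard normal distribution function. As $\tau\to0$ the right-hand side is of exact order $\tau^r$. It therefore exceeds $C\tau^{2r}$ for small $\tau$, which is a contradiction. $\square$
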